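\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Oc{\mathcal{O}}
\def\xmin{x_{\min}}
\def\xmax{x_{\max}}

\title{Self-Fulfilling Collapse in Large Banking Systems\\ with Default and Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-horizon mean field game of banks with default and recovery introduced by Elie, Ichiba and Lauri\`ere, with full transmission of losses and no penalty at default. We first show that, once default cascades are allowed, an equilibrium exists for every initial law with a finite second moment. We then let the cost of deviating from the average reserve tend to infinity. For every horizon and every initial law with bounded support, there are equilibria in which, within a vanishing time, the average reserve falls almost to zero and almost all banks default. If all banks start from the same level $x_0$, there is a sharp threshold. When $x_0^2$ exceeds the squared volatility times the discounted horizon, the collapse coexists with an equilibrium in which defaults are exponentially rare. When $x_0^2$ is below this value, every equilibrium collapses. In particular, uniqueness fails. The proof combines a continuation argument with an almost monotone quantity that remains valid through cascades.
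\end{abstract}

\section{Introduction}

A bank is judged against its peers, and holding much more or much less than they do is costly. One may expect this pressure to make a banking system safe, since it pulls weak institutions away from default. But the benchmark is itself the result of the banks' decisions. If each bank expects the others to run their reserves down, it has a reason to follow them. This paper shows, in a mean field game with default and recovery, that such an expectation can confirm itself and bring down a system with arbitrarily large reserves.

The dynamics belong to the family of models with interaction through hitting times. These were studied for neuronal networks in \cite{CCP,DIRT} and for systemic risk in \cite{NS19,HLS}. The default rate in such models may blow up, and a positive fraction of the population may default at one instant. Solutions are continued through these cascades by the physical jump rule of \cite{DIRT}. We refer to \cite{DNS,Munoz} for uniqueness and regularity in the model without recovery, and to \cite{DPSZ} for a PDE approach to the model with resets.

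The game is due to \textsc{Elie, Ichiba and Lauri\`ere} \cite{EIL}. It is the mean field version of a system of $N$ banks with reserves
\begin{equation}\label{eq:N}
dX^i_t=\big(\xi^i_t+a(\overline X_t-X^i_t)\big)dt+\sigma\,dW^i_t+\overline X_{t-}\Big(dM^i_t-\frac1N\sum_{j\ne i}dM^j_t\Big).
\end{equation}
Here $\overline X$ is the average reserve and $M^i$ counts defaults. A bank that reaches zero is replaced by a new one at the average level, and the other banks bear the loss. Until its default or the horizon $T$, each bank pays the running cost of \textsc{Carmona, Fouque and Sun} \cite{CFS}, discounted at rate $r$. This cost contains the herding term $\frac\epsilon2(\overline X-X^i)^2$. In \cite{EIL} the game is solved numerically, and explicitly in a stationary variant with a specially chosen exit cost. Existence and uniqueness of equilibria are left open there.

We answer both questions for the finite-horizon game without exit cost and with losses transmitted in full as in \eqref{eq:N}, which is the case $\gamma=1$ of \cite{EIL}. Equilibria exist for all initial laws with a finite second moment (Theorem~\ref{thm:exist}). Our main result, Theorem~\ref{thm:main}, concerns initial laws with bounded support and the limit $\epsilon\to\infty$. Without default, the equilibrium of \cite{CFS} with independent noises has a constant mean, and the banks stay within a distance of order $\epsilon^{-1/4}$ of it after a short transient. It would be natural to conclude that a distant default barrier plays no role. We prove that there is always a sequence of equilibria in which almost all banks default within a vanishing time. If the banks start from a common level $x_0$ and
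\[
x_0^2>\sigma^2\int_0^Te^{-rs}ds,
\]
there is also an equilibrium with exponentially rare defaults, so the collapse is caused by expectations alone. Under the opposite strict inequality every equilibrium collapses.

Existence results for mean field games with absorption were obtained in \cite{CF,CGL,BC}, where past absorptions enter the coefficients in a regular way. Singular contagion is controlled by a central planner in \cite{CRR}. The closest game with singular contagion that we know of is the credit network game of \cite{NS20}, where strategic behavior removes cascades. It does not do so here (Proposition~\ref{prop:cascade}). Herding is linked to systemic risk in \cite{CFS,GPY}, but with independent noises the systemic event there is a large deviation, whose probability vanishes as $N\to\infty$. Our collapse is a deterministic equilibrium of the limiting game. Self-fulfilling runs go back to \cite{DD}, and multiple equilibria of mean field games are discussed for instance in \cite{BF,CDL}. Unlike the timing games of \cite{CDL}, our proof uses no order-preserving best response.

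The mechanism is as follows. Default ends a bank's costs, so a bank close to zero prefers to fail. Anticipated defaults therefore give the average a downward velocity, and herding transmits this velocity backward in time. Section~\ref{sec:model} defines the game and states a continuation principle for its equilibria. Section~\ref{sec:collapse} turns the mechanism into an inequality, which shows that the average cannot become small without a complete collapse. Collapsing equilibria can then be continued from small initial reserves to large ones. The appendices contain the longer proofs for Section~\ref{sec:model}.

\section{Mean Field Game Model}\label{sec:model}

\subsection{Formulation of the problem}

Let $\sigma,T>0$, $a,q,r\ge0$ and $\epsilon\ge q^2$. The initial reserve $X_{0-}$ has a law $\nu$ on $(0,\infty)$ with mean $x_0$ and a finite second moment.

\paragraph{Controlled dynamics.}
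An \emph{environment} is a pair $(m,\Lambda)$. The average reserve $m:[0,T]\to(0,\infty)$ is continuous. The cumulative loss $\Lambda:[0,T)\to[0,\infty)$ is bounded, nondecreasing and right-continuous, with $\Lambda_{0-}=0$. Values at $T$ are understood as left limits. A bank using a progressively measurable, square integrable control $\xi$ has reserves
\begin{equation}\label{eq:bank}
X_t=X_{0-}+\int_0^t\big(\xi_s+a(m_s-X_s)\big)ds+\sigma W_t-\Lambda_t .
\end{equation}
The probability space is part of the control. The \emph{population process} associated with a feedback control is obtained by adding $\int_{[0,t]}m_s\,dM_s$ to the right side of \eqref{eq:bank}. The counting process $M$ has jumps
\[
\Delta M_t=\min\{k\in\{0,1,\dots\}:X_{t-}-\Delta\Lambda_t+km_t>0\}.
\]
We write $e_t=\E M_t$. The proportion of the original banks that have defaulted by time $t$ is $\PP(M_t\ge1)$.

\paragraph{Objective function.}
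With $\tau=\inf\{t:X_t\le0\}\wedge T$, the bank \eqref{eq:bank} minimizes
\[
\E\int_0^\tau e^{-rs}f_s\,ds,\qquad f_s=\frac12\xi_s^2-q\xi_s(m_s-X_s)+\frac\epsilon2(m_s-X_s)^2 .
\]
By Proposition~\ref{prop:value} below, every environment has an essentially unique optimal feedback.

\paragraph{Mean field game.}
We complete the consistency conditions of \cite{EIL} by the jump rule of \cite{DIRT}.

\begin{definition}
An environment is an \emph{equilibrium} if the population process of its optimal feedback satisfies, for all $t\in[0,T)$,
\begin{gather}
m_t=\E X_t,\qquad \Lambda_t=\int_{[0,t]}m_s\,de_s,\label{eq:consist}\\
\Delta\Lambda_t=\inf\{x>0:\ m_t\,\PP(X_{t-}\le x)<x\}.\label{eq:phys}
\end{gather}
\end{definition}

If $e$ is differentiable, the loss acts as the drift $-m_t\dot e_t$ of \cite[Section 3.1]{EIL}. The infimum in \eqref{eq:phys} is strictly less than $m_t$, since otherwise $\E X_{t-}\le m_t/2$. Hence $\Delta M\le1$ in equilibrium.

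\subsection{HJB equation for a representative bank}

Set
\[
A=a+q,\quad \kappa=\epsilon-q^2,\quad \beta=\xi-q(m-X),\quad Y=X+\Lambda,\quad Z=m+\Lambda .
\]
For the bank \eqref{eq:bank}, the process $Y$ is continuous, default occurs when $Y_t\le\Lambda_t$, and
\[
dY=\big(\beta-A(Y-Z)\big)dt+\sigma\,dW,\qquad f=\tfrac12\beta^2+\tfrac\kappa2(Y-Z)^2 .
\]
Let $u(t,y)$ be the minimal cost from $Y_t=y$, discounted to time $t$. It vanishes outside $\Oc=\{0\le t<T,\ y>\Lambda_t\}$. We always write $x=y-\Lambda_t$. The Hamilton-Jacobi-Bellman equation is
\begin{equation}\label{eq:HJB}
u_t+\frac{\sigma^2}2u_{yy}-A(y-Z_t)u_y-\frac12u_y^2+\frac\kappa2(y-Z_t)^2-ru=0 .
\end{equation}

We call $(\sigma,A,r,\kappa,x_0)$ the \emph{data}. When $x_0$ varies, $\nu$ is dilated accordingly. Environments \emph{converge} if $m^n\to m$ uniformly and $\Lambda^n\to\Lambda$ boundedly and almost everywhere. Put $\lambda=8(\sigma^2+A+\sqrt\kappa)$.

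\begin{proposition}\label{prop:value}
For every environment the following hold.

{\bf (i)} The functions $u$ and $u_y$ are continuous in $\Oc$, and $u$ solves \eqref{eq:HJB} in $W^{1,2}_{p,\rm loc}(\Oc)$ for all $p<\infty$. For any control from $(t,y)$ and any stopping time $\varsigma\in[t,\tau]$,
\begin{equation}\label{eq:ver}
\E\Big[\int_t^\varsigma e^{-r(s-t)}f_s\,ds+e^{-r(\varsigma-t)}u(\varsigma,Y_\varsigma)\Big]
=u(t,y)+\frac12\E\int_t^\varsigma e^{-r(s-t)}\big(\beta_s+u_y(s,Y_s)\big)^2ds .
\end{equation}
Thus $\beta=-u_y$ is the optimal feedback.

{\bf (ii)} If $\mu\ge1$ and $m_s\le\mu e^{\lambda(s-t)}$ on $[t,T]$, then for $x>0$
\[
u(t,y)\le\lambda\big(\tfrac12x^2+\mu x\big),\qquad -\kappa T\max m\le u_y(t,y)\le\lambda(x+\mu).
\]

{\bf (iii)} The population process of the optimal feedback exists and is unique in law. If data and environments converge, then the law and the mean of $X_t$ converge for all but countably many $t$, and $\int_0^\cdot\E\beta_s\,ds$ converges uniformly. Moreover $\E\sup_tX_t^2$ stays bounded.
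\end{proposition}

The proof is in Appendix~\ref{app:value}. Since $f,u\ge0$, the left side of \eqref{eq:ver} is at least $u(t,y)$ for every stopping time $\varsigma\in[t,T]$, even if $Y$ is continued after default. We call this the \emph{dynamic programming inequality}.

We record two comparisons. Let $\beta$ be optimal from $(t,y)$, and start a second bank at $y-h$, with $h>0$. If it uses the control $\beta_s+\sqrt\kappa\,he^{-(A+\sqrt\kappa)(s-t)}$, it stays below the first bank at distance $he^{-(A+\sqrt\kappa)(s-t)}$ and defaults no later. Minkowski's inequality gives
\begin{equation}\label{eq:sqrt}
\sqrt{2u(t,y-h)}\le\sqrt{2u(t,y)}+\kappa^{1/4}h,\qquad\text{hence}\qquad -u_y\le\kappa^{1/4}\sqrt{2u}.
\end{equation}
If it uses $\beta$ itself, the distance is $he^{-A(s-t)}$. Let $U_s=\sqrt{2u(s,Y_s)}$ for $s<\tau$ and $U_s=0$ for $s\ge\tau$. Apply the dynamic programming inequality at $\tau\wedge t'$, use \eqref{eq:sqrt} at that time, and let $h\to0$. For every $t'>t$ we obtain
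\begin{equation}\label{eq:left}
-u_y(t,y)\le\E\Big[\kappa^{1/4}e^{-(A+r)(t'-t)}U_{t'}+\kappa\int_t^{\tau\wedge t'}e^{-(A+r)(s-t)}(m_s-X_s)\,ds\Big].
\end{equation}

\subsection{Construction of physical equilibria}

In equilibrium the losses exactly finance the new banks, so that
\begin{equation}\label{eq:mdot}
m_t=x_0-\int_0^t\E u_y(s,Y_s)\,ds .
\end{equation}
The level at which banks are reborn is therefore an unknown, and we must keep it away from zero and infinity.

\begin{proposition}\label{prop:apriori}
Every equilibrium satisfies, for $x>0$,
\begin{equation}\label{eq:local}
u(t,y)\le\lambda\big(\tfrac12x^2+(m_t\vee1)x\big),\qquad |u_y(t,y)|\le\lambda(x+m_t\vee1),\qquad|\dot m|\le2\lambda(m\vee1).
\end{equation}
Moreover $x_0e^{-Ct}\le m_t\le x_0e^{Ct}$, where $C$ depends only on $T$ and, locally uniformly, on the data.
\end{proposition}

\begin{theorem}[Existence and continuation]\label{thm:exist}
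An equilibrium exists for all data. More generally, consider a continuous path of data indexed by $p\in[0,1]$, and a real functional $\Phi(p,m,\Lambda)$ that is continuous along convergent sequences. Assume that $\Phi<0$ at every equilibrium for $p=0$, and that $\Phi\ne0$ at every equilibrium for every $p$. Then there is an equilibrium for $p=1$ with $\Phi<0$.
\end{theorem}

These results are proved in Appendices~\ref{app:apriori} and~\ref{app:exist}. The argument of \cite[Theorem 1.1]{HLS} shows that jumps have to be allowed.

\begin{proposition}[Cascades in equilibrium]\label{prop:cascade}
Fix $T$ and the data, and let $\delta>0$ be small enough. If $\nu$ is any law with mean $x_0$, supported away from $0$, such that $\nu((0,\delta])\ge\frac12$, then in every equilibrium $\Lambda$ jumps in $(0,\delta]$.
\end{proposition}

\begin{proof}
By \eqref{eq:phys}, $\Lambda_0=0$. Suppose $\Lambda$ is continuous on $[0,\delta]$. Condition an original bank on $X_0\le\delta$, and let $F$ be the distribution function of its $\tau$. By Proposition~\ref{prop:apriori}, $d\Lambda\ge c\,dF$. By Proposition~\ref{prop:value}(ii), the drift of $Y$ is at most $C$. Since $X_{\tau\wedge\delta}\ge0$, optional stopping gives $cF(\delta)^2/2\le\E\Lambda_{\tau\wedge\delta}\le(1+C)\delta$. On the other hand $F(\delta)\ge\PP(\sigma\min_{s\le\delta}W_s\le-(1+C)\delta)$, which tends to $1$ as $\delta\to0$.
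\end{proof}

\section{Equilibria under Strong Herding}\label{sec:collapse}

\subsection{Self-fulfilling collapse}

Fix $\sigma,T,a,q,r$ and a law $\nu$ with bounded support. Let $\xmin$ and $\xmax$ be the endpoints of the support, and put $T_r=\int_0^Te^{-rs}ds$. We let $\epsilon\to\infty$ along an arbitrary sequence.

\begin{definition}
A sequence of equilibria \emph{collapses} if, for every $t\in(0,T)$,
\[
\PP(M_t\ge1)\to1,\qquad e_t\to\infty,\qquad\text{and eventually}\quad \min_{s\le t}m_s\le\sigma\epsilon^{-1/4}(\log\epsilon)^2 .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\nu$ have bounded support, and let $\epsilon\to\infty$ with all other parameters fixed.

{\bf (i)} There is a collapsing sequence of equilibria.

{\bf (ii)} Every sequence of equilibria with $\min_{[0,T]}m\to0$ collapses. If instead $\min_{[0,T]}m$ stays bounded away from zero, then $e_T-e_t\to0$ for every $t>0$.

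{\bf (iii)} If $\xmax^2<\sigma^2T_r$, every sequence of equilibria collapses.

{\bf (iv)} If $x_0^2-2(x_0-\xmin)^2>\sigma^2T_r$, there is $c>0$ such that for all large $\epsilon$ some equilibrium satisfies
\[
e_T+\max_{t\le T}|m_t-x_0|\le e^{-c\sqrt\epsilon}.
\]
In particular the game then has at least two equilibria for all large $\epsilon$.
\end{theorem}

For $\nu=\delta_{x_0}$, parts (iii) and (iv) meet at the threshold $x_0^2=\sigma^2T_r$. The theorem concerns the mean field game only, and it does not describe the average reserve after the collapse.

\subsection{Scaling and two estimates}

Put $L=\kappa^{1/4}$. Measure reserves in units of $\sigma/L$ and time in units of $L^{-2}$. The game keeps its form, with $T$ and $T_r$ multiplied by $L^2$, and with $A$ and $r$ divided by $L^2$. For the rest of this section we work in these units and keep the same letters. Thus, for a fixed constant $C_0$,
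\begin{equation}\label{eq:regime}
\sigma=\kappa=1,\qquad \xmax\le C_0L,\qquad T\le C_0L^2,\qquad A+r\le C_0L^{-2}.
\end{equation}
Throughout, $L$ is large and $(m,\Lambda)$ is an equilibrium. Positive constants $c,C$ may change from line to line. They depend neither on $L$ nor on the equilibrium, and they are uniform over data satisfying \eqref{eq:regime}. Note that $\lambda\le25$ and $(A+r)T\le C$.

The first estimate limits the influence of the future at a time when the average is low.

\begin{lemma}\label{lem:grad}
We have $u_y(t,y)\ge-C_1(m_t\vee1)$ in $\Oc$, for a constant $C_1$.
\end{lemma}

\begin{proof}
Take $t'=t+10$ in \eqref{eq:left}, and let $\mu$ be the maximum of $m\vee1$ on $[t,t'\wedge T]$. By \eqref{eq:local}, $\mu\le C(m_t\vee1)$, and $m_s-X_s\le2\mu-U_s/5$ for $s<\tau\wedge t'$. By \eqref{eq:ver} and Jensen's inequality, $e^{-rs/2}U_s$ is a supermartingale. Hence $\E U_s\ge\frac12\E U_{t'}$ on $[t,t']$, and
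\[
-u_y(t,y)\le20\mu+e^{-10(A+r)}\Big(\E U_{t'}-\frac15\int_t^{t'}\E U_s\,ds\Big)\le20\mu.\qedhere
\]
\end{proof}

The second says that survival costs about $1/2$ per unit of time at least, however the average moves.

\begin{lemma}\label{lem:surv}
For an optimally controlled bank started at $(t,y)$, and $t\le s<s'\le T$,
\begin{equation}\label{eq:cost}
\E\int_{s\wedge\tau}^{s'\wedge\tau}f_v\,dv\ge\frac{s'-s}2\,\PP(\tau\ge s')-C .
\end{equation}
Consequently
\begin{equation}\label{eq:surv}
\PP(\tau\ge s')\le C\,\frac{(x+m_t\vee1)^2}{s'-t}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\tau>s$ and on $Y_s$. Let $\PP^0$ be the law under which $\beta=0$ from time $s$ on. Under $\PP^0$, the process $Y-Z$ is a deterministic function plus an Ornstein-Uhlenbeck process $V$ of rate $A$ started at zero. Anderson's inequality \cite{And} and the Feynman-Kac formula give
\[
\E^0e^{-\frac12\int_s^{s'}(Y-Z)^2}\le\E^0e^{-\frac12\int_s^{s'}V^2}=e^{-\frac12\int_0^{s'-s}k}\le Ce^{-(s'-s)/2}.
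\]
Here $k'=1-2Ak-k^2$ and $k(0)=0$, so that $k$ converges exponentially fast to a limit larger than or equal to $1-A$. Thus $\E^0e^\Xi\le C$ for
\[
\Xi=\frac12\one_{\{\tau\ge s'\}}\int_s^{s'}\big(1-(Y_v-Z_v)^2\big)dv .
\]
The relative entropy of $\PP$ with respect to $\PP^0$ up to time $s'\wedge\tau$ is $\frac12\E\int_s^{s'\wedge\tau}\beta^2$. It is at least $\E\Xi-\log\E^0e^\Xi$, which proves \eqref{eq:cost}. Taking $s=t$ and using \eqref{eq:local} gives \eqref{eq:surv}.
\end{proof}

\subsection{Comparison with a bank that cannot default}\label{sec:ref}

Set
\[
K=\log L,\qquad \ell=K^2,\qquad \iota=L^{-10}.
\]
Fix $n_0\ge1$, on which constants may now depend. We follow the system until $n_0$ defaults per bank have occurred while the average was below $\ell$, that is, until
\[
\theta=\inf\Big\{t:\int_{[0,t]}\one_{\{m<\ell\}}\,de>n_0\Big\}\wedge T .
\]
If $\theta=T$, put $J=0$. If $\theta<T$, then $m_\theta\le\ell$, and we put $J=C_1\ell$. In both cases $u(\theta,y)+Jy$ is nondecreasing in $y\in\RR$, by Lemma~\ref{lem:grad}.

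Let $u^0$ be the quadratic solution of \eqref{eq:HJB} on $[0,\theta]\times\RR$ with $u^0(\theta,y)=-Jy$. It is the value function of a bank that cannot default, and it satisfies \eqref{eq:ver} for all stopping times in $[t,\theta]$. Its second derivative $\eta_t=u^0_{yy}$ solves $\dot\eta=\eta^2+(2A+r)\eta-1$ with $\eta_\theta=0$. So $0\le\eta\le1$, and $\eta_t\ge\frac12$ for $t\le\theta-1$. Differentiating \eqref{eq:HJB} in $y$ gives
\[
u^0_y(t,y)=-Je^{-\int_t^\theta(A+r+\eta)}+\int_t^\theta e^{-\int_t^s(A+r+\eta)}(1-A\eta_s)(y-Z_s)\,ds .
\]
Since $Z_s\ge\Lambda_t$ for $s\ge t$, we have $u^0_y(t,y)\le0$ for $y\le\Lambda_t$.

\begin{lemma}\label{lem:pi}
For $t<\theta$ and $y>\Lambda_t$ we have $\pi:=u_y-u^0_y\ge0$.
\end{lemma}

\begin{proof}
Let $(\beta,Y,\tau)$ be optimal from $(t,y)$. Start $Y'$ at $y'<y$ with the control $\beta'=\beta+\eta(Y-Y')$. Then $Y'<Y$ and $\beta'+u^0_y(s,Y'_s)=\beta+u^0_y(s,Y_s)$. Let $\varsigma=\tau\wedge\theta$ and $v=u-u^0$. Subtract \eqref{eq:ver} for $u^0$ from the dynamic programming inequality for $u$, which is an equality along $Y$. This yields
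\[
v(t,y')-v(t,y)\le\E\,e^{-r(\varsigma-t)}\big[v(\varsigma,Y'_\varsigma)-v(\varsigma,Y_\varsigma)\big].
\]
The function $v(s,\cdot)$ is nondecreasing on $(-\infty,\Lambda_s]$, and $v(\theta,\cdot)$ is nondecreasing on $\RR$. So the right side is nonpositive.
\end{proof}

Thus the possibility of default only adds a downward push. Let $y^*$ be the noiseless optimal path for $u^0$, started at $y^*_0=\xmax$. With $P_t=u^0_y(t,y^*_t)$ and $g_t=y^*_t-Z_t$,
\begin{equation}\label{eq:ref}
\dot y^*=-P-Ag,\qquad \dot P=(A+r)P-g,\qquad P_\theta=-J .
\end{equation}
Put $\alpha=A+\eta$ and $\rho(s,t)=\exp(-\int_s^t\alpha)\le Ce^{-(t-s)/2}$. For the population process, $D=Y-y^*$ satisfies
\begin{equation}\label{eq:D}
dD=-(\alpha D+\pi)\,dt+dW+m\,dM,\qquad \E D=-g .
\end{equation}

We now remove the noise from $D$. Let $N$ solve $dN=-\alpha N\,dt+dW+dH$ with $N_0=0$, where the increasing process $H$ reflects $N$ upward at $-K$. The unreflected process leaves $(-K,K)$ before time $\theta$ with probability at most $CL^2e^{-cK^2}$. The second moments of $\sup|N|$ and $H_\theta$ grow at most polynomially in $L$. By the Cauchy-Schwarz inequality,
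\begin{equation}\label{eq:tiny}
0\le\E N_t\le\E H_\theta\le\iota,\qquad \E(N_t-K)^+\le\iota .
\end{equation}
The difference $G=D-N$ has finite variation, with
\begin{equation}\label{eq:G}
dG=-(\alpha G+\pi)\,dt-dH+m\,dM,\qquad G_{0-}\le0 .
\end{equation}
Only rebirths can make $G$ positive. They take place near the mean, which earlier rebirths have raised. The next lemma shows that this effect is still linear in the number of defaults, also through cascades.

\begin{lemma}\label{lem:F}
For $t<\theta$,
\[
\E G_t^+\le F_t:=6K\int_{[0,t]}\rho(s,t)\,de_s .
\]
\end{lemma}

\begin{proof}
We give each default a rank $v$. If it occurs at a continuity time $s$ of $e$, put $v=e_s$. If $\Delta e_s>0$, write $X_{s-}$ as its quantile function evaluated at a uniform variable $\mathsf U$. Default then means $\mathsf U\le\Delta e_s$, and we put $v=e_{s-}+\mathsf U$. The expected number of defaults with rank in a Borel subset of $(0,e_T)$ is the Lebesgue measure of that set. By \eqref{eq:phys}, in both cases
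\[
X_{s-}\le m_s(v-e_{s-}).
\]
The new bank starts at $Y_s=Z_{s-}+X_{s-}$. Using $N\ge-K$ and \eqref{eq:tiny}, we get
\begin{equation}\label{eq:birth}
G_s\le\E G_{s-}+m_s(v-e_{s-})+2K .
\end{equation}

Let $w_t=1/\rho(0,t)$ and $s(v)=\inf\{s:e_s\ge v\}$. Define $k(v)=2Kw_{s(v)}$ for $v>0$ and $k(v)=0$ for $v\le0$. This function is nondecreasing. Put $\Theta(v)=3\int_0^vk$, so that $\Theta(e_t)=w_tF_t$. We must show that the finite number
\[
S=\sup_{t<\theta}\big(w_t\E G_t^+-\Theta(e_t)\big)^+
\]
is zero. On $[e_{s-},e_s]$, both sides of the inequality
\[
w_s\big(\E G_{s-}+m_s(v-e_{s-})\big)\le S+\Theta(v)
\]
are affine in $v$. It holds at the two endpoints, because $\Delta\E G_s=m_s\Delta e_s$, and so it holds throughout. By \eqref{eq:birth}, $w_sG_s\le S+(\Theta+k)(v)$ just after a default of rank $v$.

Between defaults $wG$ is nonincreasing, and before the first default it is nonpositive. The rank of the last default up to time $t$ has a sub-probability density bounded by $1$ on $(0,e_t]$. Since $\Theta+k$ is nondecreasing,
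\[
w_t\E G_t^+\le S\,(e_t\wedge1)+\int_{e_t-1}^{e_t}(\Theta+k).
\]
Chebyshev's integral inequality gives
\[
\Theta(e_t)-\int_{e_t-1}^{e_t}\Theta=3\int_{e_t-1}^{e_t}(v-e_t+1)k(v)\,dv\ge\frac32\int_{e_t-1}^{e_t}k .
\]
As $k(v)\ge2K$ for $v>0$, it follows that $w_t\E G_t^+-\Theta(e_t)\le(S-K)(e_t\wedge1)$. Hence $S\le(S-K)^+$, and $S=0$.
\end{proof}

Put $R_t=\E|G_t|+F_t$. Since $g=\E|G|-2\E G^+-\E N$, we obtain
\begin{equation}\label{eq:gR}
R-3F-\iota\le g,\qquad |g|\le R+\iota .
\end{equation}

\subsection{An almost monotone quantity}

By \eqref{eq:ref}, $P$ is essentially the downward velocity of the reference path. We show that, after a correction, this velocity is used up by defaults that occur while $m\ge\ell$.

\begin{proposition}\label{prop:Q}
There is a right-continuous function $Q$ of bounded variation on $[0,\theta)$ such that
\begin{gather}
|Q_t-e^{-(A+r)t}P_t|\le CR_t+L^{-7},\qquad Q_{\theta-}\ge-J,\label{eq:QP}\\
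-dQ\ge c\,\big(R\,dt+\one_{\{m\ge\ell\}}\,d\Lambda\big)-CK\one_{\{m<\ell\}}\,de\qquad\text{on }(0,\theta).\label{eq:Q}
\end{gather}
\end{proposition}

\begin{proof}
Let $\mu=m\vee\ell$, so that $|\dot\mu|\le C\mu$. Define
\[
\phi(t,z)=\int_0^z\Big(1\wedge\frac{|z'|}{\mu_t}\Big)dz',\qquad \psi_t=\E\phi(t,G_t).
\]
Then $|\phi|\le|z|$ and $|\phi_t|\le C|z|$. A jump of $G$ of size $m$ increases $\phi$, and it does so by at least $m/4$ if $m\ge\ell$. We have $\pi=u_y-P-\eta D$ and $X=m+g+D$. So \eqref{eq:local} gives
\[
\pi\le C\big(\mu+|g|+|G|+(N-K)^+\big)+P^- .
\]
Since $0\le\phi_z\le1\wedge(|z|/\mu)$, we deduce from \eqref{eq:tiny}, \eqref{eq:G} and \eqref{eq:gR} that
\begin{equation}\label{eq:psi}
d\psi\ge\tfrac14\one_{\{m\ge\ell\}}\,d\Lambda-\big[C(R+\iota)+P^-\big(1\wedge(R/\ell)\big)\big]dt-d\,\E H .
\end{equation}

Next let $\omega_t=\rho(t,\theta)+3\int_t^\theta\rho(t,s)\,ds\le C$. Then $d(\omega F)=6K\omega\,de-3F\,dt$. With $\widehat P=e^{-(A+r)t}P$ and $c_1=e^{-C_0^2}$, \eqref{eq:ref} and \eqref{eq:gR} give
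\begin{equation}\label{eq:PF}
-d(\widehat P+\omega F)\ge(c_1R-\iota)\,dt-CK\,de .
\end{equation}
For a constant $c_2\in(0,1]$ to be chosen, set
\[
Q_t=\widehat P_t+\omega_tF_t-c_2\psi_t+2\iota(\theta-t)+\E[H_\theta-H_t].
\]
Since $\omega_\theta=1$ and $\psi\le\E G^+\le F$, \eqref{eq:QP} holds with a constant independent of $c_2$.

Consider an interval on which $Q\ge-J-\ell$. There $P^-\le C(\ell+R)$, so the bracket in \eqref{eq:psi} is at most $C_2(R+\iota)$, with $C_2\ge1$ independent of $c_2$. Choose $c_2=c_1/(2C_2)$. Adding \eqref{eq:PF} and $c_2$ times \eqref{eq:psi}, we find on this interval
\[
-dQ\ge\frac{c_1}2R\,dt+\frac{c_2}4\one_{\{m\ge\ell\}}\,d\Lambda-CK\,de .
\]
On $\{m\ge\ell\}$ we have $K\,de\le d\Lambda/K$, so this implies \eqref{eq:Q}. At atoms, \eqref{eq:Q} holds without any condition on $Q$.

Finally, let $t_0<\theta$ be the infimum of the times $t$ such that $Q\ge-J-\ell$ on $[t,\theta)$. If $t_0>0$, integrating \eqref{eq:Q} over $[t_0,\theta)$ gives $Q_{t_0-}\ge-J-CKn_0>-J-\ell$. This contradicts the definition of $t_0$. Hence $t_0=0$.
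\end{proof}

Let us collect the consequences. Put $b=y^*-\Lambda=m+g$ and $\widetilde Q_t=e^{(A+r)t}Q_t$. The last term of \eqref{eq:Q} has total mass at most $CKn_0\le\ell$. Also $\int_{[0,\theta)}\one_{\{m<\ell\}}d\Lambda\le n_0\ell$ and $db=-(P+Ag)dt-d\Lambda$. Hence, for $0\le s\le t<\theta$,
\begin{gather}
-C\ell\le Q_t\le Q_s+\ell,\qquad \int_s^\theta R+\Lambda_{\theta-}-\Lambda_s\le C(Q_s^++\ell),\label{eq:budget}\\
\Big|b_t-b_s+\int_s^t\widetilde Q\Big|\le C(Q_s^++\ell).\label{eq:b}
\end{gather}
By Lemma~\ref{lem:pi}, $P_t=u^0_y(t,Z_t)+\eta_tg_t\le u_y(t,Z_t)+|g_t|$. Therefore
\begin{equation}\label{eq:Qup}
Q_t\le C(m_t+R_t+1).
\end{equation}
In particular $Q_0\le CL$, and so $\int_0^\theta R+\Lambda_{\theta-}\le CL$.

Let $t_1=\inf\{t:Q_t\le1\}\wedge\theta$. For $t<t_1$, \eqref{eq:b} gives $-R_t-\iota\le b_t\le CL-t$. Integrating over $[t_1-1,t_1]$ when $t_1>1$, we obtain the first bound below. The others follow from \eqref{eq:budget}, provided $t_1<\theta$:
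\begin{equation}\label{eq:t1}
t_1\le CL,\qquad \sup_{[t_1,\theta)}|Q|+\int_{t_1}^\theta R+\Lambda_{\theta-}-\Lambda_{t_1}\le C\ell,\qquad e_{\theta-}-e_{t_1}\le C .
\end{equation}

\subsection{Collapsing equilibria}

\begin{proposition}\label{prop:gap}
Consider a sequence of equilibria satisfying \eqref{eq:regime}, with $L\to\infty$ and $\min_{[0,T]}m=o(L)$. Then $\theta=o(L^2)$ for every fixed $n_0$.
\end{proposition}

\begin{proof}
Suppose that $\theta\ge cL^2$ along a subsequence, so that $t_1\le\theta/4$. We show that the average is low during a long final period. This will force more defaults than \eqref{eq:t1} allows.

\smallskip\noindent{\bf Step 1: the average varies slowly.}
On $[t_1,\theta]$ define $B_t=b_{t_1}-\int_{t_1}^t\widetilde Q$. By \eqref{eq:b} and \eqref{eq:t1}, $B$ is $C\ell$-Lipschitz, $|b-B|\le C\ell$ and $B_{t_1}\le CL$. Since $\int_{t_1}^\theta|g|\le C\ell$, every unit interval contains a time at which $|m-B|\le C\ell$. Both $\log(m\vee\ell)$ and $\log(B\vee\ell)$ are $C$-Lipschitz. Hence, for some $C_3\ge1$,
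\begin{equation}\label{eq:mB}
C_3^{-1}(B\vee\ell)\le m\vee\ell\le C_3(B\vee\ell)\qquad\text{on }[t_1,\theta].
\end{equation}
Put $\ell_1=2C_3\ell$. On each component of $\{B>\ell_1\}$ we have $m>2\ell$, so $Q$ is nonincreasing there.

We claim that $Q\ge0$ on $\{B>\ell_1\}$. If $Q_t<0$ and $B_t>\ell_1$, then $B$ increases and $Q$ does not increase from $t$ until $\theta$. So $Q_{\theta-}<0$ and $m_\theta>2\ell$. The first inequality is impossible if $\theta=T$, and the second if $\theta<T$.

It follows that $\widehat B=B\vee\ell_1$ is nonincreasing, and that $\{B>\ell_1\}$ is empty or an interval starting at $t_1$. For $t\ge\theta/2$ in this interval, $(t-t_1)Q_t\le B_{t_1}\le CL$. Thus $\widehat B$ is $(C/L)$-Lipschitz on $[\theta/2,\theta]$.

\smallskip\noindent{\bf Step 2: $\widehat B_\theta=o(L)$.}
We have $\min_{[0,\theta]}m=o(L)$, whether or not $\theta=T$. Since $\log(m\vee1)$ is $C$-Lipschitz, $m=o(L)$ on a subinterval of $[0,\theta)$ whose length tends to infinity. As $\int_0^\theta R\le CL$, this subinterval contains a time $s$ with $R_s=o(L)$. Then $b_s=o(L)$, and $Q_s^+=o(L)$ by \eqref{eq:Qup}. If $s\ge t_1$, we get $\widehat B_s=o(L)$. If $s<t_1$, then $Q>0$ on $[s,t_1)$, and \eqref{eq:b} gives $\widehat B_{t_1}=o(L)$. In both cases $\widehat B_\theta=o(L)$.

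\smallskip\noindent{\bf Step 3: counting defaults.}
Fix a small $\delta>0$. By Steps 1 and 2 and \eqref{eq:mB}, for large $L$ we have $m\le C\delta L$ on $I=[\theta-\delta L^2,\theta)$, with $C$ independent of $\delta$. At any time $t$, at least half of the banks have $X_t\le2m_t$. By \eqref{eq:surv}, $e$ therefore increases by at least $1/4$ on each subinterval of $I$ of length $C\delta^2L^2$. Hence $e_{\theta-}-e_{t_1}\ge c/\delta-1$. For small $\delta$ this contradicts \eqref{eq:t1}.
\end{proof}

In the next three proofs, $T$ is a fixed positive multiple of $L^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose $\min m=o(L)$. For each $n_0$, Proposition~\ref{prop:gap} gives $\theta=o(L^2)$. So $\theta<T$, $m_\theta\le\ell$ and $e_{\theta+1}>n_0$. We have $\PP(X_\theta>\sqrt L)\le\ell/\sqrt L$. By \eqref{eq:surv}, the probability of having no default in $(\theta,\theta+L^{3/2}]$ is at most $(\ell+C)/\sqrt L$. In the original units, $\theta+L^{3/2}$ tends to zero and the level $\ell$ is $\sigma L^{-1}(\log L)^2$. As $n_0$ is arbitrary, the sequence collapses.

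If $\min m\ge cL$, then $\theta=T$. By \eqref{eq:t1}, $e_T-e_{t_1}\le C\ell/L\to0$ with $t_1=o(L^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a large $L$. Dilate $\nu$ so that its mean increases from $\ell/2$ to its actual value, and let $\Phi=\min_{[0,T]}m-\ell$. Condition \eqref{eq:regime} holds along this path. At its start, $\Phi<0$ for every equilibrium. If $\Phi=0$, then $m$ is never below $\ell$, so $\theta=T$ while $\min m=o(L)$. By Proposition~\ref{prop:gap}, this happens for no equilibrium on the path once $L$ is large. Theorem~\ref{thm:exist} now gives an equilibrium for the actual law with $\min m<\ell$. These equilibria collapse by part (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By part (ii), it suffices to show that a sequence of equilibria with $\min m\ge cL$ satisfies $T_r\le\xmax^2+o(L^2)$. For such a sequence $\theta=T$, $Q\ge0$ and $e_T\le C$. In particular $\int_0^TF\le CK$.

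We first bound $b$. From $Q\ge0$ and \eqref{eq:QP} we get $P^-\le C(R+L^{-7})$. Then \eqref{eq:ref} and \eqref{eq:gR} give
\[
\frac d{dt}\big(e^{-(A+r)t}P^-\big)=\one_{\{P<0\}}e^{-(A+r)t}g\ge cP^--3F-L^{-6}.
\]
Since $P_T=0$, it follows that $\int_0^TP^-\le CK$. As $\dot y^*\le P^-+A(R+\iota)$, we conclude that $b\le y^*\le\xmax+CK$.

Choose $t\in[t_1,t_1+1]$ with $R_t\le C\ell$. Then $\E|X_t-b_t|=\E|D_t|\le C\ell$. Since $e_T-e_t\to0$, there is a level $x$ with $|x-b_t|\le C\ell$ from which the optimally controlled bank survives until $T$ with probability tending to $1$. Divide $[t,T]$ into $j$ equal intervals and apply \eqref{eq:cost} on each. Letting $L\to\infty$ and then $j\to\infty$, we obtain
\begin{equation}\label{eq:ulow}
u(t,x+\Lambda_t)\ge\tfrac12T_r-o(L^2).
\end{equation}

This bank could instead run its reserves down. Fix $S>0$ and let $\varphi(s)=\sinh(s-t)/\sinh S$. On $[t,t+S]$, \eqref{eq:local}, \eqref{eq:b} and \eqref{eq:t1} give $m=O(L)$ and $\int|m_s-b_t|\,ds=O(\ell)$. Hence $\int(m_s-b_t)^2ds=o(L^2)$. Use the control $\beta=A(X-m)-b_t\dot\varphi$ on this interval. Then $X_s=b_t(1-\varphi(s))+O(\ell)+W_s-W_t$. By \eqref{eq:local}, the expected cost remaining at time $t+S$ is $o(L^2)$. The dynamic programming inequality yields
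\[
u(t,x+\Lambda_t)\le\frac{b_t^2}2\int_t^{t+S}(\dot\varphi^2+\varphi^2)+o(L^2)\le\frac{\xmax^2}2\coth S+o(L^2).
\]
We compare with \eqref{eq:ulow} and let $S\to\infty$.
\end{proof}

\subsection{An equilibrium with rare defaults}

\begin{proposition}\label{prop:calm}
Assume \eqref{eq:regime} and $x_0^2-2(x_0-\xmin)^2-T_r\ge c_0L^2$ for a fixed $c_0>0$. If an equilibrium satisfies
\[
\Phi:=\|m-x_0\|_\infty+\|\Lambda\wedge2x_0\|_{L^2(0,T)}-1/L\le0,
\]
then $e_T+\Lambda_T+\|m-x_0\|_\infty\le e^{-cL^2}$. In particular $\Phi<0$.
\end{proposition}

\begin{proof}
{\bf Step 1: a bound on $u$.}
Write $\zeta=y-x_0$ and $\chi=|m-x_0|+\Lambda\wedge2x_0$. Then $\int_0^T\chi^2\le C$. In $\Oc$ we have $|y-Z|\le|\zeta|+\chi$, because $y>\Lambda>2x_0$ implies $|\zeta-\Lambda|\le\zeta$. The feedback $\beta=-\zeta+A(y-Z)$ gives $d\zeta=-\zeta\,dt+dW$ and, before default, $f\le(1+C/L)\zeta^2+CL\chi^2$. Hence
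\begin{equation}\label{eq:uup}
u\le\tfrac12(1+C/L)\zeta^2+\tfrac12T_r+CL,\qquad ru\le r\zeta^2+1 .
\end{equation}

\smallskip\noindent{\bf Step 2: defaults are rare.}
The hypothesis implies $\xmin\ge cL$, so $\Lambda_0=0$. Let $t_*=\inf\{t:\Lambda_t>1\}\wedge T$. Before $t_*$ we have $|Z-x_0|\le2$. Fix $\varrho\in(0,1)$ and put $\Psi=\exp(u+\varrho\zeta^2/2)$. Let $\mathcal L$ be the space-time generator of the optimally controlled bank. By \eqref{eq:HJB} and \eqref{eq:uup}, for $t<t_*$ and $y>1$,
\[
\frac{\mathcal L\Psi}\Psi=ru-\frac12(y-Z)^2+\frac\varrho2-\varrho A(y-Z)\zeta+\frac{\varrho^2}2\zeta^2\le C-c\zeta^2 .
\]
Using \eqref{eq:uup} where the right side is positive, we get $\mathcal L\Psi\le\exp(T_r/2+CL)$. Start a bank before $t_*$ at some $y\in[\xmin-1,x_0]$. By It\^o's formula and $u\ge0$, the probability that $Y$ reaches the level $3$ before $t_*$ is at most
\[
(1+T)\exp\Big((x_0-\xmin)^2+\frac12T_r-\frac\varrho2x_0^2+CL\Big).
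\]
This is at most $e^{-cL^2}$ if $\varrho$ was chosen close enough to $1$. The strong Markov property extends the bound to all $y\ge\xmin-1$. It thus applies to the original banks and to all banks born before $t_*$. Summing over successive lives,
\[
e_{t_*-}+\PP(X_{t_*-}\le1)\le4e^{-cL^2}.
\]
If $t_*<T$, then \eqref{eq:phys} gives $\Lambda_{t_*}\le CLe^{-cL^2}<1$, which contradicts the definition of $t_*$. So $t_*=T$, and $e_T+\Lambda_T\le e^{-cL^2}$.

\smallskip\noindent{\bf Step 3: the average hardly moves.}
We use $u^0$ and $\pi$ from Section~\ref{sec:ref}, where now $\theta=T$ and $J=0$. Apply \eqref{eq:ver} for $u^0$ to one life of an optimally controlled bank. Since $u\le u^0$, we get
\[
\E\int^\tau\pi^2\le C\,\E u^0(\tau,Y_\tau)\le CL^4\,\PP(\tau<T),
\]
where $u^0$ was bounded by the cost of the zero control. Summing over lives gives $\E\int_0^T\pi^2\le CL^4e_T$.

Equations \eqref{eq:ref} and \eqref{eq:D} remain valid if $y^*$ is started at $x_0$. Then $g_0=0$, and \eqref{eq:D} gives $|g|\le\int_0^T\E\pi+\Lambda_T\le e^{-cL^2}$. By \eqref{eq:ref}, $|y^*-x_0|\le T(T+A)\|g\|_\infty$. Since $m=y^*-g-\Lambda$, the proof is complete.
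\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Fix a large $L$, and let the horizon increase from a small value $T_0$ to $T$. By a time change, the game with horizon $pT$ is the game with horizon $T$ and data $(\sqrt p\,\sigma,pA,pr,p^2\kappa,x_0)$. So Theorem~\ref{thm:exist} applies to this path, with the functional $\Phi$ of Proposition~\ref{prop:calm}. By that proposition, $\Phi\ne0$ at every equilibrium along the path. By \eqref{eq:local}, $\Phi<0$ at every equilibrium with horizon $T_0$, if $T_0$ is small enough. We obtain an equilibrium with horizon $T$ and $\Phi<0$. Proposition~\ref{prop:calm} gives the stated bound, since $L^2=\sqrt{\epsilon-q^2}$. This equilibrium differs from the one constructed in part (i).
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:value}}\label{app:value}

In the appendices the data are general again.

\smallskip\noindent{\bf Smooth environments.}
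In the variable $x$, equation \eqref{eq:HJB} has the drift coefficient $A(m-x)-\dot\Lambda$. Let $v$ be its solution on $0<x<n$ with $v(T,\cdot)=0$, $v(\cdot,0)=0$ and $v_x(\cdot,n)=0$. Classical theory \cite{LSU} applies, since the substitution $e^{-v/\sigma^2}$ removes the quadratic term. Zero is a subsolution. With $\mu_s=\mu e^{\lambda(s-t)}$, the function $\lambda(x^2/2+\mu_sx)$ is a supersolution on $[t,T]$. Indeed, for this function the left side of the equation is at most
\[
(x+\mu_s)^2\Big(\frac{\lambda^2}4+\frac{\lambda\sigma^2}2+A\lambda-\frac{\lambda^2}2+\frac\kappa2\Big)\le0 .
\]
Hence $0\le v_x(s,0)\le\lambda\mu_s$. The derivative $w=v_x$ solves
\[
w_s+\frac{\sigma^2}2w_{xx}+\big(A(m-x)-\dot\Lambda-w\big)w_x-(A+r)w+\kappa(x-m)=0 .
\]
Comparison with $-\kappa(T-s)\max m$ and with $\lambda(x+\mu_s)$ gives the gradient bounds in (ii). Letting $n\to\infty$ and using local parabolic estimates, we obtain a solution on the half-line that satisfies (ii) and takes its boundary values continuously. It\^o's formula gives \eqref{eq:ver} for it. The feedback $-v_x$ has linear growth, so it defines an admissible control by Girsanov's theorem. Thus this solution is the value function.

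\smallskip\noindent{\bf Limits of value functions.}
Suppose that data and environments converge, and that (i) and (ii) hold for each $u^n$. As $\Lambda$ is nondecreasing and right-continuous,
\begin{equation}\label{eq:usc}
\limsup_n\Lambda^n_{t_n}\le\Lambda_t\qquad\text{whenever }t_n\to t<T .
\end{equation}
So each compact subset of $\Oc$ eventually lies in $\Oc^n$. By (ii), $u^n_t+\frac12\sigma_n^2u^n_{yy}$ is locally uniformly bounded. By interior $W^{1,2}_p$ estimates, along a subsequence $(u^n,u^n_y)\to(v,v_y)$ locally uniformly in $\Oc$, where $v$ solves \eqref{eq:HJB}.

The dynamic programming inequality for $u^n$, with the zero control on $[s,s']$, gives in the limit
\[
0\le v(s,y)\le C(1+y^2)\big(\sqrt{s'-s}+(y-\Lambda_{s'})^+\one_{\{s'<T\}}\big).
\]
This holds for $s'=T$ and for continuity points $s'>s$ of $\Lambda$. By right-continuity it holds for all $s'>s$. Taking $s'=\tau$ pathwise shows that $v(s,Y_s)\to0$ as $s\uparrow\tau$, for any control. The It\^o-Krylov formula \cite[Section 2.10]{Kry} extends to square integrable drifts by localization and Girsanov's theorem. Together with $\E\sup Y^2<\infty$, it gives \eqref{eq:ver} for $v$. Thus $v=u$, and the whole sequence converges.

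Any environment is a limit of smooth ones with $m^n\le m$ and $\Lambda^n_t\to\Lambda_t$ for every $t<T$. This proves (i) and (ii) in general. The argument then also shows that $u_y^n\to u_y$ locally uniformly in $\Oc$ along every convergent sequence.

\smallskip\noindent{\bf The population process.}
First omit the drift. The default times are then
\[
\tau_k=\inf\Big\{t:X_{0-}+\sigma W_t-\Lambda_t+\sum_{j<k}m_{\tau_j}\le0\Big\}\wedge T,
\]
and $0<X_t\le X_{0-}+\max m+2\sigma\sup|W|$. The drift $-u_y+A(m-X)$ has linear growth. By Bene\v{s}' criterion \cite[Corollary 3.5.16]{KS}, its Girsanov density $\mathcal E$ has mean one. This gives existence and uniqueness in law.

Along a convergent sequence, $\tau^n_k\to\tau_k$ almost surely, by induction on $k$. The lower bound follows from \eqref{eq:usc}. The upper bound is the crossing argument of \cite{DIRT}: if $\tau_k<T$, the expression defining $\tau_k$ is strictly negative at continuity points of $\Lambda$ arbitrarily soon after $\tau_k$. Hence $X^n_t\to X_t$ almost surely for all but countably many $t$. The drifts then converge in $L^2(0,T)$ almost surely. So $\mathcal E^n\to\mathcal E$ in probability, and in $L^1$ by Scheff\'e's lemma. Under the new measures, Gronwall's lemma applied from the last rebirth bounds $\E\sup_t(X^n_t)^2$ uniformly. This gives the uniform integrability needed for (iii). \qed

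\section{Proof of Proposition~\ref{prop:apriori}}\label{app:apriori}

\noindent{\bf Upper bounds.}
Fix $t$, and let $\mu$ be the smallest number admissible in Proposition~\ref{prop:value}(ii). Put $\mu_s=\mu e^{\lambda(s-t)}$. For $s\ge t$, \eqref{eq:sqrt} and $\sqrt\kappa\le\lambda/8$ give $-u_y(s,y)\le\lambda(x+\mu_s)/\sqrt8$. By \eqref{eq:mdot}, $\dot m_s\le\lambda\mu_s/\sqrt2<\dot\mu_s$. Thus the nonpositive function $m_s-\mu_s$ can vanish only at $s=t$, and so $\mu=m_t\vee1$. This proves \eqref{eq:local}, and $m\le C$.

The drift of $Y$ is now at most $C$. Comparison with a Brownian motion with constant drift gives $\PP(\tau>t+s)\le Cx/\sqrt s$, and so $\E[\tau-t]\le Cx$. By \eqref{eq:left} with $t'=T$, we have $-u_y\le Cx$. Hence $\dot m\le Cm$, and
\begin{equation}\label{eq:stay}
m_s\le Cm_t\qquad\text{for } s\ge t .
\end{equation}

\noindent{\bf Lower bound.}
By \eqref{eq:local}, it suffices to prove $\E u_y(t,Y_t)\le Cm_t$ when $m_t$ is small. Let $\delta=C'm_t$, with $C'$ a large constant. Suppose that $\Lambda_{s+\delta^2}-\Lambda_s\le\delta$ for some $s\in[t,T-\delta^2)$. Discarding the rebirths, we get
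\[
m_{s+\delta^2}\ge\E(\sigma W_{\delta^2}-\delta)^+-C\delta^2= c\delta-C\delta^2 .
\]
This contradicts \eqref{eq:stay} if $C'$ is large and $\delta$ is small. Therefore $\Lambda_{s+\delta^2v}-\Lambda_s\ge\delta(v-1)^+$ whenever $t\le s\le s+\delta^2v<T$.

Start a bank at time $s\ge t$ with reserve $h\le\delta$, and use the control $\beta=A(X-m)$. Its running cost is at most $C(1+X^2)$. Moreover $X_{s+\delta^2v}\le\delta V_v$, where $V_v=h/\delta+\sigma\widetilde W_v-(v-1)^+$ for a Brownian motion $\widetilde W$. Let $\tilde\tau$ be the hitting time of $0$ by $V$. Given $V_1$ and $\tilde\tau>1$, the expectation of $\int_1^{\tilde\tau}(1+V^2)$ is at most $C(V_1+V_1^3)$. The reflection principle on $[0,1]$ then gives $\E\int_0^{\tilde\tau}(1+V^2)\le Ch/\delta$. Hence
\[
u(s,\Lambda_s+h)\le C\delta h\qquad(s\ge t,\ 0\le h\le\delta).
\]
Finally, let a bank started at $(t,y+h)$ use the control that is optimal from $(t,y)$, until the corresponding time $\tau$. Its reserve at that time is at most $h$. The dynamic programming inequality gives, as $h\to0$,
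\[
u_y(t,y)\le\kappa\,\E\int_t^\tau X_s\,ds+C\delta .
\]
Averaging over the law of $Y_t$ and using \eqref{eq:stay}, we get $\E u_y(t,Y_t)\le\kappa\int_t^Tm_s\,ds+C\delta\le Cm_t$. \qed

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

As in \cite{DIRT}, we approximate by systems in which losses are transmitted gradually.

\smallskip\noindent{\bf Penalized equilibria.}
Given an environment and its population process, put $d_t=\E X_t-m_t$. For $h>0$, call the environment an \emph{$h$-equilibrium} if
\begin{equation}\label{eq:pen}
m_t=x_0+\int_0^t\E\beta_s\,ds,\qquad \Lambda_t=\frac1h\int_0^td_s^+\,ds .
\end{equation}
Taking expectations in the dynamics then gives
\begin{equation}\label{eq:d}
d_t=-A\int_0^td_s\,ds-\Lambda_t+\int_{[0,t]}m\,de .
\end{equation}
So $d$ cannot decrease while it is negative, and $d\ge0$. Since $\Lambda$ is continuous, each rebirth moves $X-m$ from $-m$ to $0$. It\^o's formula, Proposition~\ref{prop:value}(ii) and Gronwall's lemma yield
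\begin{equation}\label{eq:energy}
\E(X_t-m_t)^2+\int_{[0,t]}m^2\,de+\frac2h\int_0^td_s^2\,ds\le C .
\end{equation}
Here $C$ depends on $\max m$ but not on $h$ or $\Lambda$. By \eqref{eq:d}, $\Lambda_t\le C/\min m$. These estimates use \eqref{eq:pen} only on $[0,t]$.

\smallskip\noindent{\bf Passage to the limit.}
Consider $h_n$-equilibria with $h_n\to0$, with convergent data, and with $0<\underline m\le m^n\le\overline m$. We show that a subsequence converges to an equilibrium. The $m^n$ are uniformly Lipschitz and the $\Lambda^n$ are uniformly bounded, so we may assume that they converge to an environment $(m,\Lambda)$. By \eqref{eq:energy} we may also assume that $d^n\to0$ almost everywhere. Proposition~\ref{prop:value}(iii) and right-continuity give $\E X_t=m_t=x_0+\int_0^t\E\beta$ for all $t<T$. Taking expectations in the limiting dynamics gives the second identity in \eqref{eq:consist}.

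Fix $t$, and let $\Delta^*<m_t$ be the right side of \eqref{eq:phys}.

\smallskip\noindent{\bf Proof that $\Delta\Lambda_t\le\Delta^*$.}
Take $x,\delta>0$ with $x+2\delta<\Delta\Lambda_t\wedge m_t$. Choose times $s<t<s'$ close to $t$ at which all the above convergences hold. If $t=0$, take $s=0$. For large $n$ there is $s_n\in(s,s')$ with $\Lambda^n_{s_n}-\Lambda^n_s=x$.

Let $\omega_n$ be the oscillation on $[s,s']$ of the sum of the drift and Brownian parts of $Y^n$. Then $\E\omega_n\le C\sqrt{s'-s}$. If $\omega_n\le\delta$, there is at most one default in $(s,s_n]$, and there is none unless $X^n_s\le x+\delta$. In any case there are at most $1+(x+\omega_n)/\underline m$ defaults. By \eqref{eq:d} and $d^n\ge0$,
\[
x\le d^n_s+\Big(\max_{[s,s']}m^n\Big)\PP(X^n_s\le x+\delta)+C\sqrt{s'-s}/\delta .
\]
Let $n\to\infty$, then $s,s'\to t$, then $\delta\to0$. We get $x\le m_t\PP(X_{t-}\le x)$. Hence $\Delta\Lambda_t\wedge m_t\le\Delta^*$, and the claim follows.

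\smallskip\noindent{\bf Proof that $\Delta\Lambda_t\ge\Delta^*$.}
This is the analogue of \cite[Proposition 1.2]{HLS}. Suppose that $\Delta\Lambda_t<\Delta^*$. Since $\Delta\Lambda_t=m_t\PP(X_{t-}\le\Delta\Lambda_t)$, there is $\delta>0$ such that $m_t\PP(X_t<x)\ge x$ on $[0,\delta]$. Put $l_0=0$, $l_v=\Lambda_{(t+v)-}-\Lambda_t$ and $W'_v=W_{t+v}-W_t$. The drift of $Y$ is at most $C$. So a bank defaults in $(t,t+s)$ if
\[
X_t<S_s:=\sup_{v<s}\,(l_v-\sigma W'_v-Cv).
\]
As $m$ is Lipschitz, for small $s$ this gives $l_s\ge(1-Cs)\E[S_s\wedge\delta]\ge\E S_s-Cs$.

For small $s_0$, let $V=1+2l_{s_0}/s_0$, and let $s$ minimize the lower semicontinuous function $l_v-Vv$ on $[0,s_0]$. Then $s\ge s_0/2$, and $l_v\ge l_s-V(s-v)$ for $v\le s$. By time reversal,
\[
\E S_s\ge l_s-Cs+\E\sup_{v\le s}(\sigma W_v-Vv)\ge l_s-Cs+c\min(\sqrt s,1/V).
\]
Thus $\min(\sqrt s,1/V)\le Cs$. This is impossible as $s_0\to0$, because $sV\le s_0+2l_{s_0}\to0$. So $(m,\Lambda)$ is an equilibrium.

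\smallskip\noindent{\bf Continuation.}
We use the Leray-Schauder-Browder theorem \cite{Bro} in the following form. Let $\mathcal K$ be a nonempty closed convex subset of a Banach space, and let $\mathcal F:[-1,1]\times\mathcal K\to\mathcal K$ be continuous with relatively compact range. Then $\{(p,k):\mathcal F(p,k)=k\}$ contains a connected set that meets both $\{p=-1\}$ and $\{p=1\}$.

Extend the given path to $p\in[-1,0]$ by multiplying its initial value of $\kappa$ by $1+p$. By Proposition~\ref{prop:apriori}, we can choose $0<\underline m<\overline m$ such that all equilibria along the path satisfy $2\underline m\le m\le\overline m/2$. By the passage to the limit above, the following holds for small $h$:
\begin{quote}
every $h$-equilibrium along the path with $\underline m\le m\le\overline m$ satisfies $\underline m<m<\overline m$; it has $\Phi\ne0$ if $p\ge0$, and $\Phi<0$ if $p=0$.
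\end{quote}
Choose $\overline\Lambda>C/\underline m$, with $C$ as in \eqref{eq:energy}. Let $\mathcal K$ be the set of continuous environments with $\underline m\le m\le\overline m$, $\Lambda_0=0$ and $\Lambda\le\overline\Lambda$. Let $\mathcal F$ be given by the right sides of \eqref{eq:pen}, truncated to $[\underline m,\overline m]$ and $[0,\overline\Lambda]$. By Proposition~\ref{prop:value}(iii), $\mathcal F$ is continuous and its values are uniformly Lipschitz. Let $\mathcal C$ be a connected set of fixed points as above.

Let $\mathcal C'\subset\mathcal C$ be the closed subset on which the first right side of \eqref{eq:pen} takes values in $[\underline m,\overline m]$ before truncation. On $\mathcal C'$, estimate \eqref{eq:energy} holds until $\Lambda$ reaches $\overline\Lambda$, so it never does. Hence $\mathcal C'$ consists of $h$-equilibria. They satisfy $\underline m<m<\overline m$, so $\mathcal C'$ is also open in $\mathcal C$. It contains the points with $p=-1$, where $\kappa=0$ and $\beta=0$. Therefore $\mathcal C'=\mathcal C$.

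The subset $\{p\ge0,\ \Phi\ge0\}=\{p>0,\ \Phi>0\}$ of $\mathcal C$ is closed and open, and it misses $\{p=-1\}$. So it is empty. Hence for every small $h$ there is an $h$-equilibrium with $p=1$ and $\Phi<0$. As $h\to0$ we obtain an equilibrium with $\Phi\le0$, and $\Phi\ne0$ by assumption. Existence for given data is the case of a constant path with $\Phi\equiv-1$. \qed

\end{document}
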